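# Hypoelliptic diffusions: freezing and repulsion in the SAEM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the smooth coordinate of a hypoelliptic diffusion is observed, its parameters can be estimated by a Stochastic Approximation Expectation Maximization (SAEM) algorithm that imputes the rough coordinate. We ask what this iteration does to the parameter of the smooth coordinate when the sampling step $\Delta$ is small, and we find its limit for drifts that are affine in the hidden coordinate. If the M-step maximizes the joint pseudo-likelihood, the parameter stays at its starting value until the step sizes sum to order $\Delta^{-2}$. It then follows an explicit gradient flow or diffusion. If the M-step uses the two marginal contrasts of Ditlevsen and Samson, the parameter moves on the scale $\Delta^{-1}$ along a different flow, for which a consistent estimator can be a repelling point. For long records of the FitzHugh–Nagumo model, repulsion and attraction are separated by an explicit threshold on the mean squared slope of the potential. A resting neuron with weak noise is on the repelling side. Imputing the slope instead of the rough coordinate removes both defects.

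## 1. Introduction

Many models of oscillators and of neurons have the form
$$dV_t=a(V_t,U_t;\psi)\,dt,\qquad dU_t=A(V_t,U_t;\varphi)\,dt+\sigma\,dB_t, \tag{1}$$
where the noise reaches the smooth coordinate $V$ only through the rough coordinate $U$. Often only $V$ is recorded, at times $0,\Delta,\dots,n\Delta$. Ditlevsen and Samson (2019) derived a Gaussian pseudo-likelihood from the strong order 1.5 scheme. For complete observations they replaced it by two marginal contrasts, one for each coordinate, and found that $\psi$ is estimated at the rate $\sqrt{n/\Delta}$, far above the usual drift rate $\sqrt{n\Delta}$. For partial observations they proposed the SAEM algorithm of Delyon et al. (1999), which alternates between imputing $U$ and fitting the completed data.

The complete-data theory has since been extended by Melnykova (2020), Gloter and Yoshida (2020) and Iguchi et al. (2023). Gloter and Yoshida showed that a joint contrast improves the variance of the estimator of $\psi$, at the same rate. For partial observations, Iguchi et al. (2023) use a Kalman filter, and Clairon and Samson (2021) replace imputation by optimal control. The only guarantee we know for the SAEM iteration in these models keeps $\Delta$ fixed and lets the number of iterations grow. Thus the estimators are justified in one limit and the algorithm in another. We ask what the algorithm does as $\Delta\to0$.

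The fast rate is itself a source of trouble. Take $a=u+\psi$ and $A=-u$ on $[0,T]$. The complete data carry information of about $12T/(\sigma^2\Delta^2)$ on $\psi$, and the path of $V$ carries $T/\sigma^2$. By the missing information principle (Dempster et al., 1977), one EM step should remove only a fraction $\Delta^2/12$ of the error. We confirm this time scale and identify the whole limiting dynamics, with all parameters unknown.

One might expect the marginal contrasts to change only a constant. They change the time scale, the equilibrium, and possibly the direction of motion. Both M-steps are natural readings of Ditlevsen and Samson (2019). Their text refers the update to the section that introduces the marginal contrasts, while their displayed algorithm and its convergence theorem use the joint pseudo-likelihood. We make no claim about which was implemented, and our results do not contradict their theorem.

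Several ideas used here are old. Slow convergence of EM under small observation noise was studied by Campillo and Le Gland (1989). Roberts and Stramer (2001) showed that data augmentation for a diffusion coefficient slows down on a fine grid, with a diffusion limit in a simple example. The link between EM and preconditioned gradient ascent appears in Lange (1995) and Cappé and Moulines (2009), and the large-sample fluctuations of stochastic EM are described by Nielsen (2000). M-steps based on estimating equations are considered by Elashoff and Ryan (2004). Our remedy applies the principle of changing the missing data (Meng and van Dyk, 1997; Papaspiliopoulos et al., 2007). To our knowledge, the two scaling limits and the repulsion criterion are new.

Section 2 gives the models and Section 3 the contrasts. Section 4 states the limit theorems, and Section 5 applies them to two examples. The proofs are in the Supplementary material.

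## 2. Models

### 2.1. Assumptions and notation

Write $\theta=(\psi,\varphi,\sigma)$, with $\psi\in\mathbb R^d$, and let $\theta_*$ be the true value.

**(A1)** The drifts are
$$a=g(v;\psi)+c(\psi)u,\qquad A=k(v;\varphi)+\kappa(\varphi)u,$$
where $g,k$ are smooth in $v$, and $g,c,k,\kappa$ are affine in the parameters. The components of $f=\nabla_\psi a$ are linearly independent on every open subset of $\mathbb R^2$, and so are those of $h=\nabla_\varphi A$. Moreover $c(\psi_*)\ne0$, $\sigma_*>0$, and the true solution does not explode.

This class contains the harmonic oscillator and the FitzHugh–Nagumo model. A prime denotes a derivative in $v$. We put
$$\tau=|c(\psi)|\sigma,\qquad \lambda(\psi)=\nabla c/c(\psi),\qquad \beta=g'+\kappa .$$

### 2.2. Likelihood of the continuous path

The slope $Z=dV/dt$ is a diffusion with volatility $\tau_*$. Its drift is the value at $(\psi_*,\varphi_*)$ of
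$$b(v,z;\psi,\varphi)=g'z+ck+\kappa(z-g).$$
The Girsanov log-likelihood on $[0,T]$ is therefore
$$\ell(\psi,\varphi)=\frac1{\tau_*^2}\Big(\int_0^T b\,dZ-\frac12\int_0^T b^2\,dt\Big).$$
Each $\psi$ with $c(\psi)\neq0$ explains the observed slope by the hidden path $U^\psi=\{Z-g(V;\psi)\}/c(\psi)$. Define
$$G(\psi)=\int_0^T ff^\top(V_t,U_t^\psi)\,dt .$$

This matrix is invertible. Otherwise some combination of the components of $f$ would give $p(V_t)+\tilde pZ_t\equiv0$, with $\tilde p$ constant. Taking quadratic variations gives $\tilde p=0$, so $p$ vanishes on an interval, contrary to (A1). The same argument for $h$ shows that $\ell(\psi,\cdot)$ is a strictly concave quadratic. Let $\hat\varphi(\psi)$ be its maximizer, and set
$$\ell^*(\psi)=\ell(\psi,\hat\varphi(\psi)),\qquad L(\psi)=\ell^*(\psi)-\log|c(\psi)| .$$
The last term is the Jacobian that appears when $U_0$ is integrated against Lebesgue measure.

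## 3. Discretization scheme and contrasts

Fix $T$, let $\Delta=T/n$, and write $V_i=V_{i\Delta}$. Sums over $i$ run from $0$ to $n-1$. Given values $U_0,\dots,U_n$, put
$$y_i=(V_{i+1}-V_i)/\Delta,\qquad z_i=a(V_i,U_i;\psi),\qquad b_i=b(V_i,z_i).$$
The residuals of the order 1.5 scheme are $\Delta\rho_i$ and $\rho_i^U$, where
$$\rho_i=y_i-z_i-\tfrac\Delta2b_i,\qquad \rho^U_i=U_{i+1}-U_i-\Delta A_i-\tfrac{\Delta^2}2\{k'(V_i)z_i+\kappa A_i\}.$$
Let $\eta_i=c\rho_i^U-\kappa\Delta\rho_i$. Under the scheme the pairs $(\eta_i,\rho_i)$ are independent, centred and Gaussian, with variances $\tau^2\Delta$ and $\tau^2\Delta/3$ and covariance $\tau^2\Delta/2$. Up to a constant, minus twice the joint log pseudo-likelihood is
$$C=\frac{R}{\Delta\tau^2}+2n\log\frac{\tau^2}{|c|},\qquad R=\sum_i(4\eta_i^2-12\eta_i\rho_i+12\rho_i^2). \tag{2}$$
The marginal contrasts are
$$C^V=\frac{3}{\Delta\tau^2}\sum_i\rho_i^2+n\log\tau^2,\qquad C^U=\frac1{\Delta\sigma^2}\sum_i(\rho_i^U)^2+n\log\sigma^2 .$$

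The pseudo-likelihood of the observations is proportional to $\int e^{-C/2}dU_0\cdots dU_n$. Changing variables from $U$ to $z$ turns this into $\int e^{-C^Z/2}dz_0\cdots dz_n$, where
$$C^Z=\frac{R(z;\psi,\varphi)}{\Delta\tau^2}+2n\log\tau^2+2\log|c| .$$

## 4. Partial observations

### 4.1. SAEM

We condition on the observed path. Let $\Psi$ be a compact box on which $c\ne0$, and let $\Phi$ be a compact box containing $\hat\varphi(\Psi)$. Minimizations are over $\Psi\times\Phi\times(0,\infty)$. The starting value $\theta_0$ lies in this set, with $\psi_0$ in the interior of $\Psi$. None of these depends on $n$.

**(A2)** The steps are deterministic, with $a_1=1$ and $0<a_m\le1$, and may depend on $n$. The number of iterations is at most a fixed power of $n$.

The clock of the algorithm is $t_m=a_1+\dots+a_m$. A bar denotes the running average $\bar X_m=(1-a_m)\bar X_{m-1}+a_mX_m$.

**Algorithm.** At iteration $m\ge1$:

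- *S-step.* Draw $U^{(m)}$ from the conditional law of $U$ given $V$ under (2) at $\theta_{m-1}$. Put $z_i^{(m)}=a(V_i,U_i^{(m)};\psi_{m-1})$.
- *SA-step.* Update the averages of the contrasts, as functions of $\theta$. The contrasts $C,C^V,C^U$ are evaluated at $U^{(m)}$, and $C^Z$ at $z^{(m)}$. This is the same as averaging sufficient statistics.
- *M-step.* Use one of the following rules throughout.
  - *Marginal:* $(\varphi_m,\sigma_m)$ minimizes $\bar C^U_m$ with $\psi$ held at any value in $\Psi$. Then $\psi_m$ minimizes $\bar C^V_m(\cdot,\varphi_m,\sigma_m)$.
  - *Joint:* $\theta_m$ minimizes $\bar C_m$.
  - *Slope:* $\theta_m$ minimizes $\bar C^Z_m$.

The marginal rule covers any number of alternations between the two contrasts. Under (A1) the law in the S-step is Gaussian and can be sampled exactly. We study exact sampling, so the effects below are not caused by particle approximation.

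### 4.2. Theoretical properties of the iterations

The theorems assume (A1) and (A2), and hold as $n\to\infty$ for almost every observed path. Probabilities refer to the S-steps. Define
$$\mathcal B(\psi)=\frac12G(\psi)^{-1}\int_0^Tf(V,U^\psi)\,\{dZ-b(V,Z;\psi,\hat\varphi(\psi))\,dt\},\qquad \Gamma(\psi)=\frac{\tau_*^2}{12}G(\psi)^{-1}.$$

**Theorem 1** (marginal M-step). *Let $\psi(\cdot)$ solve $\dot\psi=\mathcal B(\psi)$ with $\psi(0)=\psi_0$, and suppose that it stays in the interior of $\Psi$ on $[0,t^*]$. Then, for every $\iota>0$,*
$$\max_{m:\ \Delta t_m\le t^*}|\psi_m-\psi(\Delta t_m)|=O_P(\Delta^{1/4-\iota}).$$

**Theorem 2** (joint M-step).

*(a) If $M=M_n$ satisfies $\Delta^2t_M\to0$, then $\max_{m\le M}|\psi_m-\psi_0|\to0$ in probability.*

*(b) Suppose that the clock reaches $t^*/\Delta^2$ and that, for some $\bar a\in[0,1]$,*
$$\Delta^2\sum_{m:\ \Delta^2t_m\le t^*}a_m|a_m-\bar a|\to0 .$$
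*Let $\Psi'$ be a compact neighbourhood of $\psi_0$ in the interior of $\Psi$. Up to its exit from $\Psi'$, the process equal to $\psi_m$ on $[\Delta^2t_m,\Delta^2t_{m+1})$ converges in law on $[0,t^*]$ to the solution of*
$$d\psi=\Gamma(\psi)\{\nabla L(\psi)+\bar a(d+1)\lambda(\psi)\}\,dt+\{\bar a\,\Gamma(\psi)\}^{1/2}dW,\qquad\psi(0)=\psi_0. \tag{3}$$

Convergence up to the exit means that the process can be redefined after the exit so as to converge to a process that solves (3) until it leaves $\Psi'$.

Steps decreasing to zero give $\bar a=0$, and (3) is then the gradient flow of $L$ in the metric $\Gamma^{-1}$. Unit steps give $\bar a=1$ and require order $\Delta^{-2}$ iterations. The steps $a_m=m^{-0.9}$, after a burn-in of fixed length, require order $\Delta^{-20}$.

In both theorems the other parameters follow $\psi_m$. Once $t_m\ge\log^2n$, we have $\varphi_m-\hat\varphi(\psi_m)\to0$ and $|c(\psi_m)|\sigma_m\to\tau_*$ (Lemma 3). An error in $\psi_m$ is therefore passed on to them.

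The difference between the two rules comes from the decomposition $\rho_i=(\rho_i-\eta_i/2)+\eta_i/2$ into independent parts. To leading order, the joint estimator uses the first part and the marginal estimator uses both. With complete data, the second part only increases the variance. Under imputation, its weighted sum is close to a stochastic integral determined by $V$. It recurs at every iteration and accumulates.

**Theorem 3** (slope M-step). *There is a constant $C_1$, not depending on $n$, such that uniformly in $m$,*
$$\max_\Psi L-\{\ell(\psi_m,\varphi_m)-\log|c(\psi_m)|\}+|\tau_m^2-\tau_*^2|\le C_1e^{-t_m/3}+o_P(1).$$

The slope rule is an SAEM algorithm for the same observed pseudo-likelihood and uses the same S-step. It reaches any fixed accuracy in a number of iterations that does not grow with $n$.

## 5. Two examples

### 5.1. An additive parameter

Let $a=u+g_0(v)+\psi f(v)$, with $d=1$ and $\varphi$ known. Then $U^\psi=U-(\psi-\psi_*)f(V)$ and $dZ-b\,dt=dU^\psi-A(V,U^\psi)dt$. Hence
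$$\mathcal B(\psi)=\Big\{\frac\kappa2-\frac{f(V_T)^2-f(V_0)^2}{4G}\Big\}(\psi-\psi_*)+\frac{\sigma_*}{2G}\int_0^Tf(V)\,dB .$$
For a long ergodic record, the sign of $\kappa=\partial_uA$ decides the stability of the marginal rule. Repulsion occurs already in the ergodic Gaussian model $a=u-\psi v$, $A=u-3v$, with $\psi_*=2$.

### 5.2. FitzHugh–Nagumo model

Consider
$$dV_t=\varepsilon^{-1}(V_t-V_t^3-U_t+s)\,dt,\qquad dU_t=(\gamma V_t-U_t+\alpha)\,dt+\sigma\,dB_t,$$
with $s$ known, $\psi=1/\varepsilon>0$, $\varphi=(\gamma,\alpha)$ and $\gamma_*>0$. Put $\Lambda=(1-3V^2)Z-V^3$. Let $\perp$ denote the residual after projection on $1$ and $V$ in $L^2[0,T]$, and define
$$N_T=\int_0^TZ^\perp(dZ+Z\,dt),\qquad M_T=\int_0^TZ^\perp\Lambda\,dt,\qquad r_T=\frac{N_T}{2\int_0^TZ^2dt},\qquad\hat\varepsilon_T=\frac{M_T}{N_T}.$$
The stochastic integral is defined by linearity in $Z$, $1$ and $V$.

**Theorem 4.** *(a) If $N_T\neq0$, the limit in Theorem 1 is*
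$$\varepsilon(t)=\hat\varepsilon_T+(\varepsilon_0-\hat\varepsilon_T)e^{-r_Tt}.$$

*(b) Let the diffusion be stationary and ergodic. Almost surely, as $T\to\infty$,*
$$r_T\to r=\frac12\Big(1-\frac{\sigma_*^2}{2\varepsilon_*^2\,\mathbb EZ^2}\Big),$$
*and $\hat\varepsilon_T\to\varepsilon_*$ if $r\ne0$. Thus the consistent equilibrium attracts if $\mathbb EZ^2>\sigma_*^2/(2\varepsilon_*^2)$ and repels if $\mathbb EZ^2<\sigma_*^2/(2\varepsilon_*^2)$.*

*(c) Suppose also that $\gamma_*\ge1$, so that the noiseless system has a unique equilibrium, with first coordinate $v_e$. Let $\sigma_*\to0$.*

- *If $3v_e^2<1-\varepsilon_*$ (oscillating neuron), then $r\to1/2$.*
- *If $3v_e^2>1$ and the equilibrium attracts every trajectory (resting neuron), then $r\to-(3v_e^2-1)/(2\varepsilon_*)<0$. Both conditions hold when $v_e^2>4/3$.*

When $r_T<0$, the marginal iteration moves away from $\hat\varepsilon_T$ from every other starting value. It leaves any compact subinterval of the interior of the parameter range in a clock time of order $1/\Delta$.

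For the joint rule, $\ell^*(\psi)=\mathrm{const}-I_T(\psi-\hat\psi_T)^2/2$, where $\hat\psi_T$ is the continuous-time maximum likelihood estimator. Here
$$I_T=\tau_*^{-2}\int_0^T(\Lambda^\perp)^2dt,\qquad \Gamma(\psi)=\frac{\tau_*^2\psi^2}{12\int_0^TZ^2dt}.$$
With unit steps, the invariant law of (3) is $\mathcal N(\hat\psi_T,1/(2I_T))$ restricted to $(0,\infty)$, as its speed density shows.

The experiment of Ditlevsen and Samson (2019) has $\Delta=0.02$, $\varepsilon_*=0.1$ and $t_m\approx256$. The relaxation exponent $\Delta^2t_m\Gamma I_T$ is then about $0.85\int(\Lambda^\perp)^2/\int Z^2$. Their mean estimate $0.105$ lies between the starting value $0.12$ and the truth, as incomplete relaxation would predict. This comparison is only indicative, since $\Delta/\varepsilon_*$ is not very small and they used particles.

## 6. Supplementary material: proofs

We use a notation from random matrix theory. Write $X\prec B_n$, or $X=O_\prec(B_n)$, if for all $\iota,D>0$ we have $P(|X|>n^\iota B_n)\le n^{-D}$ for large $n$. Such bounds hold simultaneously for polynomially many variables, hence for all iterations. Constants may depend on the path.

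### 6.1. Technical lemmas

For $z\in\mathbb R^{n+1}$, put $x_i=y_i-z_i$ and $e_i=z_{i+1}-z_i$.

**Lemma 1.** *We have $R(z;\psi,\varphi)=R_0(z)+\Delta R_1(z;\psi,\varphi)$, where*
$$R_0(z)=\sum(4e_i^2-12e_ix_i+12x_i^2)=R_0(\zeta)+(z-\zeta)^\top P(z-\zeta),$$
$$R_1=-2\sum b_ie_i+\Delta\sum b_i^2-2\sum\beta_ix_i(4e_i-6x_i)+\Delta\sum(x_il_{1i}+e_il_{2i}+\Delta l_{3i}).$$
*Here $\zeta$ minimizes $R_0$, and*
$$w^\top Pw=\sum\{(w_{i+1}-w_i)^2+3(w_{i+1}+w_i)^2\},\qquad 2I\le P\le12I .$$
*The terms $l_{1i},l_{2i}$ are affine in $z_i$, and $l_{3i}$ is quadratic. Their coefficients are polynomials of fixed degree in $(\psi,\varphi)$, bounded uniformly in $i$ and $n$. In particular, $P_\theta:=\frac12\nabla_z^2R=P+O(\Delta)$ in operator norm.*

*Proof.* We have $c(U_{i+1}-U_i)=e_i-g(V_{i+1})+g(V_i)$ and $cA=b-g'z$. The $y_i$ are bounded, so Taylor's formula for $g$ gives
$$\eta_i=e_i-\Delta(b_i+\beta_ix_i)+\Delta^2l_i,\qquad\rho_i=x_i-\Delta b_i/2,$$
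with $l_i$ affine of the stated kind. Substitute these in (2). The matrix $P$ is tridiagonal, with diagonal $(4,8,\dots,8,4)$ and off-diagonal entries $2$, so Gershgorin's theorem gives the bounds. The Hessian of $R_1$ is tridiagonal with bounded entries. ∎

The imputed slopes at $\theta$ thus have law $\mathcal N(\mu_\theta,\tau^2\Delta P_\theta^{-1})$, where $\mu_\theta$ minimizes $R$. We realize them as
$$z=\mu_\theta+\tau\sqrt\Delta\,P_\theta^{-1/2}P^{1/2}\omega,\qquad\omega\sim\mathcal N(0,P^{-1}).$$

In the next lemma, $F(v,z)=p(v)+\tilde p(v)z$ ranges over a bounded set in a fixed finite-dimensional space of smooth functions of this form. We write $F_i=F(V_i,z_i)$ and $F_i^\zeta=F(V_i,\zeta_i)$, and also regard these as vectors. The variable
$$\nu(F)=\tau\sqrt\Delta\,(F^\zeta)^\top P\omega$$
is centred and Gaussian. The symbol $\mathcal E$ stands for $O(|\tau^2-\tau_*^2|)+O_\prec(\Delta^{1/2})$.

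**Lemma 2.** *For almost every path, the following hold uniformly for $\theta$ in compact sets.*

*(a) $\max_i(|z_i-Z_{i\Delta}|+|x_i|+|e_i|)\prec\Delta^{1/2}$, and likewise with $\zeta$ in place of $z$. In particular, $\nu(F)$ has bounded variance.*

*(b) $\sum p(V_i)(e_i^2,e_ix_i,x_i^2)=\tau_*^2(1,\frac12,\frac13)\int_0^Tp(V)dt+\mathcal E$. Moreover, for deterministic numbers $q_n\in[0,2/3]$,*
$$\sum e_i^2=T\{\tau_*^2+q_n(\tau^2-\tau_*^2)\}+O_\prec(\Delta^{1/2}),\qquad R_0(z)=T(\tau_*^2+\tau^2)+O_\prec(\Delta^{1/2}).$$

*(c) $\sum F_ie_i=\int_0^TF\,dZ+\mathcal E$.*

*(d) $\sum F_ix_i=\frac12\int_0^TF\,dZ-\frac1{12}\nu(F)+\mathcal E$, and $F^\top P(z-\zeta)\prec1$.*

*(e) $R_1(z;\cdot)=-2\tau_*^2\ell+\mathcal E$ and $F^\top\nabla_zR_1(z;\cdot)\prec1$, both in $C^1(\Psi\times\Phi)$.*

*Proof.* By Girsanov's theorem and localization, the law of $Z$ is absolutely continuous with respect to that of a Brownian motion with volatility $\tau_*$ and the same initial condition. We may therefore assume that $Z$ is such a Brownian motion. A bound $\prec$ under the joint law of $(Z,\omega)$ also holds conditionally on almost every $Z$, by Markov's inequality and the Borel–Cantelli lemma.

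At the true values $(Z_{i\Delta})$, the pairs $(e_i,x_i)$ are independent, with joint density proportional to $\exp\{-R_0/(2\tau_*^2\Delta)\}$. Write their covariance as $\tau_*^2\Delta\Sigma$. Adding $w$ to $z$ adds $\mathcal Iw=(w_{i+1}-w_i,-w_i)_i$ to these pairs. Passing to $\zeta$ therefore projects them onto the orthogonal complement of the range of $\mathcal I$, for the scalar product $\Sigma^{-1}$.

By Cochran's theorem, this projection is independent of $(Z_{i\Delta})-\zeta$, which has law $\mathcal N(0,\tau_*^2\Delta P^{-1})$. Hence the pairs evaluated at $\tilde z=\zeta+\tau\sqrt\Delta\,\omega$ form a centred Gaussian vector with covariance
$$\tau_*^2\Delta\Sigma+(\tau^2-\tau_*^2)\Delta\,\mathcal IP^{-1}\mathcal I^\top .$$
Its operator norm is $O(\Delta)$. This gives (a) for $\zeta$ and $\tilde z$.

Each partial sum of $e_i^2$, $e_ix_i$ or $x_i^2$ is a Gaussian quadratic form with variance $O(\Delta)$. By hypercontractivity, it is within $O_\prec(\Delta^{1/2})$ of its mean. The weights $p(V_i)$ have bounded total variation, so summation by parts gives (b) for $\tilde z$, with
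$$nq_n=\mathbb E\sum(\omega_{i+1}-\omega_i)^2=n+1-3\,\mathbb E\sum(\omega_{i+1}+\omega_i)^2\le n/2+1 .$$
Uniformity in $\tau$ holds because the sums are quadratic polynomials in $\tau$.

Next, $\mu_\theta-\zeta=-\frac\Delta2P_\theta^{-1}\nabla_zR_1(\zeta)$. The two end coordinates of this gradient are bounded. The others are $O_\prec(\Delta^{1/2})$, since $\sum b_ie_i$ contributes $\beta_ie_i+b_{i-1}-b_i$ and the remaining terms contain a factor $x$, $e$ or $\Delta$. Also $P_\theta^{-1/2}P^{1/2}=I+O(\Delta)$. Therefore
$$\|z-\tilde z\|_2\prec\Delta, \tag{4}$$
and (a) and (b) hold for $z$.

For (c), write $z_ie_i=\frac12(z_{i+1}^2-z_i^2-e_i^2)$ and sum by parts. By (a) and (b),
$$\sum F_ie_i=\Big[pZ+\tfrac12\tilde pZ^2\Big]_0^T-\int_0^T\Big(p'Z^2+\tfrac12\tilde p'Z^3+\tfrac12\tau_*^2\tilde p\Big)dt+\mathcal E .$$
By Itô's formula, this is $\int F\,dZ+\mathcal E$.

For (d), differentiate the two expressions for $R_0$ in the direction $(F_i)$. This gives the exact identity
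$$12\sum F_ix_i=6\sum F_ie_i+\sum(4e_i-6x_i)(F_{i+1}-F_i)-F^\top P(z-\zeta).$$
Since $F_{i+1}-F_i=\tilde p(V_i)e_i+O_\prec(\Delta)$, the middle sum is $\tau_*^2\int\tilde p\,dt+\mathcal E$. For the last term, use $F_i=F_i^\zeta+\tilde p(V_i)(z_i-\zeta_i)$ and $\mathbb E\,\omega_i(P\omega)_i=1$. With (4) and the same concentration bound, these give
$$F^\top P(z-\zeta)=\nu(F)+\tau^2\int_0^T\tilde p\,dt+O_\prec(\Delta^{1/2}).$$
This proves (d).

For (e), apply (a)–(c) to Lemma 1. The third sum in $R_1$ is $\mathcal E$, because $4\cdot\frac12-6\cdot\frac13=0$. The derivative of $R_1$ in the direction $(F_i)$ consists of sums of the types in (b)–(d) and of terms that are $O_\prec(1)$ by (a). All these expressions are polynomials in the parameters, so the bounds extend to their derivatives. ∎

We now turn to the iterations. Write $\bar X_m=\sum_{j\le m}\pi_{mj}X_j$. The weights sum to one, and
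$$\sum_{j\le l}\pi_{mj}=\prod_{l<j\le m}(1-a_j)\le e^{-(t_m-t_l)},\qquad\text{so}\qquad\sum_j\pi_{mj}e^{(t_m-t_{j-1})/2}=O(1). \tag{5}$$

Let $F_j$ be the matrix with rows $F_{ji}^\top=f(V_i,U_i^{(j)})^\top$. With $U^{(j)}$ held fixed, a candidate $\psi=\psi_{j-1}+\delta$ changes the slopes to $z^{(j)}+F_j\delta$. Let $Q$ denote $R$ for the joint rule and $\sum\rho_i^2$ for the marginal rule. Its value at $U^{(j)}$ is exactly
$$Q^{(j)}(\psi,\varphi)=Q_j+2\delta^\top\Xi_j+\delta^\top H_j\delta,\qquad Q_j=Q(z^{(j)};\psi,\varphi). \tag{6}$$
The other coefficients, also evaluated at $z^{(j)}$, are
$$\begin{aligned}\text{joint:}\quad&\Xi_j=\tfrac12F_j^\top\nabla_zR,&&H_j=F_j^\top P_\theta F_j,\\ \text{marginal:}\quad&\Xi_j=-\sum_i(1+\tfrac\Delta2\beta_i)F_{ji}\rho_i,&&H_j=\sum_i(1+\tfrac\Delta2\beta_i)^2F_{ji}F_{ji}^\top .\end{aligned}$$
Let $\partial$ denote their derivatives in $(\psi,\varphi)$. When $\tau_{j-1}$ lies in a compact set, Lemma 2 gives
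$$Q_j,\ \Xi_j,\ \partial\Xi_j,\ \partial H_j\prec1,\qquad\partial Q_j\prec\Delta,\qquad H_j=\frac{\vartheta}{\Delta}G(\psi_{j-1})+O_\prec(\Delta^{-1/2}). \tag{7}$$
Here $\vartheta=12$ for the joint rule and $\vartheta=1$ for the marginal rule. For the joint rule, Lemma 2(e) also gives $\partial\Xi_j\prec\Delta$. We write $\bar Q_m$ for the average of the functions $Q^{(j)}$.

**Lemma 3.** *Let $\Psi'$ be a compact neighbourhood of $\psi_0$ in the interior of $\Psi$. For both rules, up to and including the first exit from $\Psi'$:*

*(i) $|\psi_m-\psi_j|\prec\Delta(1+t_m-t_j)$ for $0\le j\le m$;*

*(ii) $\tau_m^2$ stays in a fixed compact subset of $(0,\infty)$, and $\tau_m^2-\tau_*^2=O(e^{-t_m/3})+O_\prec(\Delta^{1/2})$;*

*(iii) $|\varphi_m-\hat\varphi(\psi_m)|\prec\Delta^{1/4}$ when $t_m\ge\log^2n$.*

*Proof.* Put $D_m(\psi)^2=\sum_j\pi_{mj}|\psi-\psi_{j-1}|^2$. Let $\mathcal T\subset(0,\infty)$ be a compact interval with $\tau_0^2$ and $\tau_*^2$ in its interior. We work on the event that the bounds of Lemma 2 hold, with a small power $n^\iota$, at each iteration $j$ with $\tau_{j-1}^2\in\mathcal T$.

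The induction hypothesis at step $m$ is that $\tau_{j-1}^2\in\mathcal T$ and $D_j(\psi_{j-1})^2\le\Delta$ for $j\le m$. It holds for $m=1$. It contains no factor $n^\iota$, so these factors do not accumulate.

For the joint rule, $\tau_m^2=\bar Q_m(\psi_m,\varphi_m)/(2T)$, and $(\psi_m,\varphi_m)$ minimizes $\bar Q_m/|c|$. For the marginal rule, Lemma 2(a) and (b) give
$$\sigma_m^2=\sum_j\pi_{mj}\frac{\tau_*^2+q_n(\tau_{j-1}^2-\tau_*^2)}{c(\psi_{j-1})^2}+O_\prec(\Delta^{1/2}). \tag{8}$$
This is bounded above and away from zero, and $\psi_m$ minimizes $3\bar Q_m/(c^2\sigma_m^2)+T\log c^2$.

In either case, comparison with the candidate $\psi_{m-1}$ shows that $\bar Q_m(\psi_m,\varphi_m)\prec1$. By (6) and (7), $D_m(\psi_m)\prec\Delta^{1/2}$. Thus $|\psi_m-\psi_{m-1}|\le D_m(\psi_m)+D_m(\psi_{m-1})\prec\Delta^{1/2}$, and $\psi_m$ is interior to $\Psi$. Its first-order condition is
$$\tfrac12\nabla_\psi\bar Q_m=\begin{cases}T\tau_m^2\,\lambda(\psi_m)&\text{(joint)},\\ (\bar Q_m-T\tau_m^2/3)\,\lambda(\psi_m)&\text{(marginal)}.\end{cases} \tag{9}$$

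Evaluate $H_j$ at $\theta_{j-1}$, and define
$$Y_m=\sum_j\pi_{mj}H_j(\psi_m-\psi_{j-1}),\qquad Y_0=0,\qquad J_m=\bar H_m^{-1}.$$
Equations (6), (7) and (9) give $Y_m\prec1$. The definitions alone imply
$$\psi_m-\psi_{m-1}=J_m\{Y_m-(1-a_m)Y_{m-1}\},\qquad J_m-J_{m-1}=-a_mJ_m(H_m-\bar H_{m-1})J_{m-1}, \tag{10}$$
the second identity for $m\ge2$. Hence, with $J_0=J_1$,
$$\psi_m-\psi_{m-1}=(J_mY_m-J_{m-1}Y_{m-1})-(J_m-J_{m-1})Y_{m-1}+a_mJ_mY_{m-1}. \tag{11}$$
Since $J_m=O(\Delta)$ and $J_m-J_{m-1}=O(a_m\Delta)$, summing (11) proves (i). By (5), $D_{m+1}(\psi_m)\le D_m(\psi_m)\prec\Delta$.

Put $\varsigma_m=\sum_j\pi_{mj}(\tau_{j-1}^2-\tau_*^2)$. The bound on $D_m$, with Lemma 2(b) or (8), gives
$$\tau_m^2-\tau_*^2=q\varsigma_m+O_\prec(\Delta^{1/2}),\qquad\varsigma_{m+1}=\{1-(1-q)a_{m+1}\}\varsigma_m+a_{m+1}O_\prec(\Delta^{1/2}). \tag{12}$$
Here $q=1/2$ for the joint rule and $q=q_n\le2/3$ for the marginal rule. Solving the recursion gives the bound in (ii). It also places $\tau_m^2$ between $\tau_0^2$ and $\tau_*^2$, up to $O_\prec(\Delta^{1/2})$. This closes the induction.

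When $t_m\ge\log^2n$, (ii) and (5) show that averages of the errors $\mathcal E$ are $O_\prec(\Delta^{1/2})$. For the joint rule, (6) and Lemma 2(e) then give
$$\Delta^{-1}\bar Q_m(\psi_m,\varphi)=-2\tau_*^2\ell(\psi_m,\varphi)+O_\prec(\Delta^{1/2}),$$
apart from a term free of $\varphi$. For the marginal rule, again apart from terms free of $\varphi$, imputation $j$ contributes
$$\Delta^{-1}\sum(\rho_i^U)^2=-2\int A\,dU^{\psi_{j-1}}+\int A^2dt+\mathcal E=-\frac{2\tau_*^2}{c(\psi_{j-1})^2}\,\ell(\psi_{j-1},\varphi)+\mathcal E .$$
This uses Lemma 2(c), and holds for any value of $\psi$ in the $\Delta^2$ term of $\rho_i^U$. In both cases $\varphi_m$ maximizes $\ell(\psi_m,\cdot)$ up to $O_\prec(\Delta^{1/2})$. Uniform strong concavity gives (iii). ∎

### 6.2. Proof of Theorem 1

Choose $\Psi'$ with $\psi([0,t^*])$ in its interior, and stop at the exit from $\Psi'$. By Lemma 3(i), the iterations with $t_m\le\log^2n+1$ move $\psi$ by $O_\prec(\Delta)$. Consider the later ones.

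By Lemmas 2(b) and 3, $\bar Q_m-T\tau_m^2/3\prec\Delta^{1/2}$. So (9) gives $Y_m=-\bar\Xi_m(\psi_m,\varphi_m)+O_\prec(\Delta^{1/2})$. By Lemma 2(d),
$$\Xi_j(\psi,\varphi)=\frac{\nu_j}{12}-\frac12\int_0^Tf(V,U^{\psi_{j-1}})\{dZ-b(V,Z;\psi,\varphi)dt\}+\mathcal E .$$
Given the past, $\nu_j$ is centred and Gaussian with bounded covariance. Lemma 3 now yields
$$Y_m=G(\psi_m)\mathcal B(\psi_m)-\bar\nu_m/12+O_\prec(\Delta^{1/4}).$$

From (7), (10) and Lemma 3(i), we have $J_m=\Delta G(\psi_m)^{-1}+O_\prec(\Delta^{3/2})$ and $J_m-J_{m-1}\prec a_m\Delta^{3/2}$. Summing (11) over a clock time at most $t^*/\Delta$ gives
$$\psi_m=\psi_0+\Delta\sum_{l\le m}a_l\mathcal B(\psi_{l-1})-\frac1{12}\sum_{2\le l\le m}a_lJ_{l-1}\bar\nu_{l-1}+O_\prec(\Delta^{1/4}).$$

Write $a_l\bar\nu_{l-1}=a_l\nu_l-(\bar\nu_l-\bar\nu_{l-1})$. The first part gives a martingale with predictable variation $O(\Delta^2\sum a_l^2)=O(\Delta)$, whose maximum is $O_P(\Delta^{1/2})$. The second part gives $O_\prec(\Delta^{1/2})$ after summation by parts. What remains is an Euler scheme for $\dot\psi=\mathcal B(\psi)$ with steps at most $\Delta$. Since $\mathcal B$ is Lipschitz on $\Psi$, Gronwall's lemma proves the bound. It also shows that the probability of an exit tends to zero. ∎

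### 6.3. Proof of Theorem 2

Stop at the exit from $\Psi'$. By Lemma 3(i), we need only consider $t_m\ge3\log^2n$. By (5), the indices with $t_m-t_j>\log^2n$ contribute less than any power of $\Delta$ to the averages. For the others, Lemma 3 gives $\psi_m-\psi_{j-1}\prec\Delta$ and $\varphi_m-\varphi_{j-1}\prec\Delta^{1/4}$.

*Step 1: the first-order condition.* From now on, $\Xi_j$ and $H_j$ are evaluated at $\theta_{j-1}$, and $\lambda_j=\lambda(\psi_j)$. Differentiate (6), and use $\partial\Xi_j\prec\Delta$, $\partial H_j\prec1$ and Lemma 2(e). Since $\nabla\ell^*(\psi)=\partial_\psi\ell(\psi,\hat\varphi(\psi))$, condition (9) becomes
$$\bar\Xi_m+\sum_j\pi_{mj}H_j(\psi_m-\psi_{j-1})-\Delta\tau_*^2\nabla\ell^*(\psi_m)=T\tau_m^2\lambda_m+O_\prec(\Delta^{5/4}).$$
Because $c$ is affine, $\lambda_m=\lambda_{j-1}-\lambda_{j-1}\lambda_{j-1}^\top(\psi_m-\psi_{j-1})+O_\prec(\Delta^2)$. Put
$$\tilde H_j=H_j+T\tau_*^2\lambda_{j-1}\lambda_{j-1}^\top,\qquad\tilde\Xi_j=\Xi_j-T\tau_*^2\lambda_{j-1}.$$
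Redefine $Y_m$ and $J_m$ with $\tilde H_j$ in place of $H_j$; the identities (10) remain valid. Then
$$Y_m=-\sum_j\pi_{mj}\tilde\Xi_j+E_m+E'_m,$$
where
$$E_m=\Delta\tau_*^2\nabla\ell^*(\psi_m)+O_\prec(\Delta^{5/4}),\qquad E'_m=T(\tau_m^2-\tau_*^2)\lambda_m\prec\Delta^{1/2}.$$
With $\xi_m=\Xi_m-T\tau_{m-1}^2\lambda_{m-1}$, (10) gives
$$\psi_m-\psi_{m-1}=-a_mJ_m\xi_m+a_mJ_mE_{m-1}+J_m(E_m+E'_m-E_{m-1}-E'_{m-1}). \tag{13}$$

*Step 2: the last two terms.* As a function of $(v,z)$, $f$ has derivative $\lambda_{j-1}$ in $z$. Therefore
$$F_j=F^\zeta(\psi_{j-1})+(z^{(j)}-\zeta)\lambda_{j-1}^\top,$$
where $F^\zeta(\psi)$ is the same matrix built from the slopes $\zeta$. By Lemma 2(d) and (4),
$$\tilde H_j=F^\zeta(\psi_{j-1})^\top PF^\zeta(\psi_{j-1})+O_\prec(1).$$
The leading term is $O(1/\Delta)$-Lipschitz in $\psi_{j-1}$. Lemma 3(i), (5), (7) and (10) then give
$$K_m:=\tilde H_m-J_{m-1}^{-1}\prec1,\qquad J_m-J_{m-1}\prec a_m\Delta^2,\qquad J_m=\frac{\Delta}{\tau_*^2}\Gamma(\psi_m)+O_\prec(\Delta^{3/2}).$$

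Sum (13) over a clock time $O(\Delta^{-2})$. By summation by parts, its last term contributes $O_\prec(\Delta^{1/2})$. Its second term equals
$$a_m\Delta^2(\Gamma\nabla\ell^*)(\psi_{m-1})+O_\prec(a_m\Delta^{9/4}).$$

*Step 3: the first term.* Drop the index $m-1$ from $J,\lambda,\tau,\theta$. By (10),
$$-a_mJ_m\xi_m=-a_mJ\xi_m+a_m^2JK_mJ\xi_m+O_\prec(a_m\Delta^3). \tag{14}$$
Given the past, $w=z^{(m)}-\mu_\theta$ has law $\mathcal N(0,\tau^2\Delta P_\theta^{-1})$, and $F_m=F^\circ+w\lambda^\top$ with $F^\circ$ predictable. Put
$$H^\circ=F^{\circ\top}P_\theta F^\circ,\qquad\nu^\circ=F^{\circ\top}P_\theta w,\qquad\chi=w^\top P_\theta w-T\tau^2 .$$
Since $\frac12\nabla_zR=P_\theta w$, we have exactly
$$\xi_m=\nu^\circ+\lambda\chi,\qquad K_m=K^\circ+\lambda\nu^{\circ\top}+\nu^\circ\lambda^\top+\lambda\lambda^\top\chi,$$
where $K^\circ\prec1$ is predictable.

Conditionally, $\nu^\circ\sim\mathcal N(0,\tau^2\Delta H^\circ)$, and $\chi+T\tau^2$ is $\tau^2\Delta$ times a chi-square variable with $n+1$ degrees of freedom. Thus $\mathbb E\chi=\tau^2\Delta$ and $\mathbb E\chi^2=O(\Delta)$. By symmetry, $\mathbb E\chi\nu^\circ=0$. Using $JH^\circ=I+O_\prec(\Delta^{1/2})$, the conditional means are
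$$\mathbb E\xi_m=\tau^2\Delta\lambda,$$
$$\mathbb E[K_mJ\xi_m]=\tau^2\Delta\{\lambda\operatorname{tr}(JH^\circ)+H^\circ J\lambda\}+O_\prec(\Delta^2)=\tau^2\Delta(d+1)\lambda+O_\prec(\Delta^{3/2}).$$
The two explicit terms in (14) therefore have conditional mean
$$a_m\Delta^2\{a_m(d+1)-1\}(\Gamma\lambda)(\psi_{m-1})+O_\prec(a_m\Delta^{5/2}).$$
Their centred part is $-a_mJ\nu^\circ$ plus a martingale difference with conditional variance $O_\prec(a_m^2\Delta^3)$. By Lenglart's inequality, the partial sums of the latter tend to zero uniformly in probability.

*Step 4: conclusion.* Since $\nabla L=\nabla\ell^*-\lambda$, we have shown that, uniformly up to the exit,
$$\psi_m=\psi_0+\Delta^2\sum_{l\le m}a_l\big[\Gamma\{\nabla L+a_l(d+1)\lambda\}\big](\psi_{l-1})+\mathcal M_m+o_P(1).$$
The martingale $\mathcal M$ starts after the initial iterations. Its increments are conditionally Gaussian, with covariance $a_l^2\Delta^2\{\Gamma(\psi_{l-1})+O_\prec(\Delta^{1/2})\}$.

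If $\Delta^2t_M\to0$, both the drift and the predictable variation vanish, which proves (a). For (b), the condition on the steps lets us replace $a_l^2$ by $\bar aa_l$ in both sums. Extend the coefficients of (3) from $\Psi'$ to bounded Lipschitz functions, and continue the process after the exit by their Euler scheme. The jumps vanish uniformly and the limiting martingale problem is well posed. The diffusion approximation theorem (Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1) gives (b). ∎

### 6.4. Proof of Theorem 3

Use $(\psi,\varphi,\tau)$ as coordinates. The slopes $z^{(j)}$ are now held fixed, so $R_0$ does not involve the parameters. Minimization in $\tau$ gives $\tau_m^2=\bar R_m/(2T)$. By Lemma 2(b) and (e), the recursion (12) holds with $q=1/2$, and Lemma 3(ii) follows as before.

Given $\tau_m$, the pair $(\psi_m,\varphi_m)$ minimizes $\bar R_{1,m}/\tau_m^2+2\log|c|$. By Lemma 2(e) and (5), this function equals
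$$-2(\ell-\log|c|)+O(e^{-t_m/3})+O_\prec(\Delta^{1/2}),$$
uniformly on $\Psi\times\Phi$. The maximum of $\ell-\log|c|$ on this set is $\max_\Psi L$. ∎

### 6.5. Proof of Theorem 4

(a) Here $f(V,U^\psi)=\varepsilon Z$, $G=\varepsilon^2\int Z^2dt$, and
$$b=-Z+\psi\Lambda-\psi\{(\gamma-1)V+\alpha-s\}.$$
At $\hat\varphi(\psi)$, the residual $dZ-b\,dt$ integrates to zero against $1$ and $V$. Hence $\int Z(dZ-b\,dt)=N_T-\psi M_T$, and
$$\dot\varepsilon=-\varepsilon^2\mathcal B(\psi)=-\frac{\varepsilon N_T-M_T}{2\int Z^2dt}=-r_T(\varepsilon-\hat\varepsilon_T).$$

(b) We drop the stars and let $\mathcal L$ be the generator. The function $W_0=(\gamma\varepsilon v^2+u^2)/2$ satisfies
$$\mathcal LW_0=\gamma(v^2-v^4+sv)-u^2+\alpha u+\sigma^2/2\le C_2-c_2W_0$$
for positive constants $C_2,c_2$. The same type of bound holds for its powers. So invariant laws have all moments, uniformly for bounded $\sigma$.

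Stationarity gives $\mathbb EZ=\mathbb EZV=0$ and $\mathbb E[Zb]=-\tau^2/2$. The projection coefficients in $Z^\perp$ therefore tend to zero. The ergodic theorem and the strong law for martingales give $N_T/T\to\mathbb EZ^2-\tau^2/2$, which proves $r_T\to r$. Inserting the true equation for $dZ$ gives $N_T=M_T/\varepsilon+o(T)$. Thus $\hat\varepsilon_T\to\varepsilon$ when $r\neq0$.

(c) Write $b=\beta(v)z-\Pi'(v)$, where
$$\beta=(1-3v^2)/\varepsilon-1,\qquad\Pi'=\{v^3+(\gamma-1)v+\alpha-s\}/\varepsilon,\qquad\Pi(v_e)=0 .$$
The energy $\mathcal H=z^2/2+\Pi(v)$ is proper and nonnegative, vanishes only at the equilibrium, and satisfies $\mathcal L\mathcal H=\beta z^2+\tau^2/2$. In particular,
$$\mathbb E[\beta(V)Z^2]=-\tau^2/2. \tag{15}$$

*Oscillating case.* Here $\beta(v_e)>0$. Choose $h_0>0$ with $\beta\ge0$ on $\{\mathcal H\le2h_0\}$. Let $\phi$ be smooth and nondecreasing, with slope one on $[0,h_0]$ and constant on $[2h_0,\infty)$. Dividing the identity $\mathbb E\,\mathcal L\phi(\mathcal H)=0$ by $\tau^2/2$ gives
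$$P(\mathcal H\le h_0)\le\|\phi''\|_\infty\,\mathbb EZ^2 .$$
Suppose that $\mathbb EZ^2\to0$ along a sequence $\sigma\to0$. The stationary laws are tight. Any weak limit is invariant for the noiseless flow and is carried by $\{z=0\}$, so it is the point mass at the equilibrium. This contradicts the last inequality. Hence $\mathbb EZ^2$ stays away from zero, and $r\to1/2$.

*Resting case.* Let $X$ be the displacement from the equilibrium and $X_t$ its noiseless flow. The linearization has negative trace and positive determinant. Since the equilibrium attracts every trajectory, on any compact set we have $|X_S|\le|X_0|/2$ for some $S$. There, $W_1=\int_0^S|X_t|^2dt$ decreases along the flow at rate at least $3|X|^2/4$.

Choose $h_1$ so that $\dot W_0\le-c_2W_0/2$ on $\{W_0\ge h_1\}$, and take $S$ for the set $\{W_0\le3h_1\}$. Let $\phi_1\geq0$ be a smooth cutoff, equal to one on $[0,2h_1]$ and zero beyond $3h_1$. Let $\phi_2$ be smooth and nondecreasing, zero on $[0,h_1]$ and of slope one beyond $2h_1$. For large $C_3$, the function
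$$\mathcal W=\phi_1(W_0)W_1+C_3\phi_2(W_0)$$
is comparable to $|X|^2$, has a bounded Hessian, and satisfies $\dot{\mathcal W}\le-c_3\mathcal W$ for some $c_3>0$.

It follows that $\mathcal L\mathcal W^j\le-jc_3\mathcal W^j+O(\sigma^2)\mathcal W^{j-1}$ for each integer $j\ge1$, so $\mathbb E|X|^{2j}=O(\sigma^{2j})$. Equation (15) now reads $\beta(v_e)\mathbb EZ^2=-\tau^2/2+O(\sigma^3)$. Hence
$$r\to\frac{1+\beta(v_e)}2=-\frac{3v_e^2-1}{2\varepsilon}.$$

Finally, let $v_e^2>4/3$, and let $u_e$ be the second coordinate of the equilibrium. Along the noiseless flow, $\{\gamma\varepsilon(v-v_e)^2+(u-u_e)^2\}/2$ has derivative
$$-\gamma(v^2+vv_e+v_e^2-1)(v-v_e)^2-(u-u_e)^2 .$$
Since $v^2+vv_e+v_e^2\ge3v_e^2/4>1$, the equilibrium attracts every trajectory. ∎
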